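# Depth in Stochastic Recurrent Neural Networks: The Exact Kernel and Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean output of a stochastic recurrent neural network (SRNN) has a Volterra series, and so does a deep SRNN obtained by composing such outputs (Lim, 2021). We determine which series arise in this way. Given a bound on the signal-to-noise gain of each layer, the outputs of depth-$D$ networks are dense in the unit ball of one reproducing kernel Hilbert space, whose kernel is a $D$-fold iterated exponential. Two neurons per layer suffice. The optimal Volterra order for accuracy $\epsilon$ is $(2+o(1))\log(1/\epsilon)/\log^{(D+1)}(1/\epsilon)$, where $\log^{(j)}$ is the $j$-fold logarithm, and a fixed chain of $D$ tanh neurons needs this order. Almost every tanh network of depth $D$ has an output that no shallower SRNN reproduces, whatever its widths, weights and activations. We also find, with its sharp constant, the gain that a shallower network needs in order to approximate a deeper one.

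**Keywords:** Recurrent Neural Networks, Nonlinear Response, Volterra Series, Depth Hierarchy, Kernel Machines

## 1 Introduction

A recurrent network with noisy neurons turns an input signal into a random trajectory. Averaging a readout over the noise gives a deterministic functional of the signal.

Lim (2021) analyzed these functionals by means of nonequilibrium response theory. That paper obtains a Volterra series for small inputs and shows that the series survives when networks are composed. It also identifies networks with frozen hidden weights as kernel machines built on a signature, the *response feature*.

These results come with no rate and no converse. The paper leaves open how kernels relate to finite networks in which every weight is trained. It also suggests that the Bell polynomials in its composition formula may explain what depth adds. This leads to two questions:

- **(Q1)** *Which Volterra series come from SRNNs of a given depth, when all weights are free?*
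- **(Q2)** *How many orders of the series, and how many layers, are really needed?*

Section 2 presents the model, earlier work and our contributions. Section 3 sets up notation and explains the main ideas. Section 4 states the results and Section 5 concludes. All proofs are in the Supplementary Material (**SM**).

## 2 Deep Stochastic Recurrent Neural Networks

Fix $T>0$. Input signals are scalar and belong to $H=L^2([0,T],\mathbb R)$.

### 2.1 Model

**Definition 2.1** (Deep SRNN). An SRNN of depth $D$ with input $y^0=u\in H$ is the system
$$
dh^j_t=\big(-\Gamma_jh^j_t+a_j(W_jh^j_t+b_j)+C_jy^{j-1}_t\big)dt+\sigma_j\,dB^j_t,\qquad y^j_t=\mathbb E f_j(h^j_t),\tag{1}
$$
for $j=1,\dots,D$, where the $B^j$ are Wiener processes. The states and the intermediate signals have arbitrary finite dimensions, and $f_D$ is scalar. The output functional is $F[u]=y^D_T$. We subtract a constant from $f_D$ so that $F[0]=0$.

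Each layer is an SRNN in the sense of Lim (2021). As in Proposition 4.2 of that paper, layers are composed through their mean outputs.

Let $\bar h^j$ be the unperturbed states, that is, the states when $u=0$, and let $\Sigma_j=\sigma_j\sigma_j^\top$. Put $\nu_0=1$ and
$$
\nu_j=\sup_{\|\chi\|_{L^2}\le1}\operatorname{Var}\int_0^T\chi_t\cdot f_j(\bar h^j_t)\,dt,\qquad
g_j=\nu_{j-1}\|C_j^\top\Sigma_j^{-1}C_j\|,\qquad V=\operatorname{Var}f_D(\bar h^D_T).\tag{2}
$$
We call $g_j$ the *gain* of layer $j$. It compares the spontaneous fluctuations of the preceding readout with the noise of layer $j$. It does not change when a scalar factor is moved from $f_{j-1}$ to $C_j$. Note that $\nu_j\le T\sup|f_j|^2$.

For $K\in(0,\infty)^D$, let $\mathcal S_K$ be the set of outputs of depth-$D$ networks with $V\le1$ and $g_j\le K_j$ for all $j$. Every output is a multiple of an element of some $\mathcal S_K$.

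### 2.2 Related Work

Several families of networks are known to be contained in a reproducing kernel Hilbert space (RKHS). Fermanian et al. (2021) embed noiseless RNNs with small weights in a signature RKHS. Zhang et al. (2016) embed deep feedforward networks in the RKHS of a recursively composed kernel, and our layer-by-layer inclusion follows the same pattern. Here we also prove the reverse inclusion, up to closure.

For one layer, our inequality (7) is Bessel's inequality for the Wiener chaos expansion (see Janson, 1997), and we do not claim it as new. Related bounds are known in physics as fluctuation-response inequalities (Dechant and Sasa, 2020), including bounds at each nonlinear order (Zheng and Lu, 2025). We obtain the inequality for cascades of averaged systems and show that it is the only constraint on their response.

Depth separations have been studied for deterministic recurrent networks (Levine et al., 2017; Lizaire et al., 2026) and for ReLU networks (Safran, 2026). Fefferman (1994) recovers generic feedforward tanh networks from the complex singularities of their outputs. Our outputs have no singularities, and the shallower competitor may use any width and any bounded Lipschitz activation.

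We use growth in the complex plane instead. The growth of compositions of entire functions was studied by Pólya (1926). Iterated logarithms are known to link fast growth with Taylor coefficients and with polynomial approximation (Sato, 1963; Reddy, 1970). The step from one parameter value to almost all values is a standard device of potential theory (see Lelong and Gruman, 1986).

### 2.3 Main Contributions

1. We answer (Q1): the closure of $\mathcal S_K$ is exactly the unit ball of an explicit RKHS (Theorem 4.1). This gives the smallest kernel that covers fully trained SRNNs, and a representer theorem for them (Corollary 4.1).
2. We answer (Q2) with matching upper and lower bounds, including constants, on the Volterra order and on the cost of removing layers (Theorems 4.2 and 4.3).
3. We show that ordinary tanh networks attain these rates (Theorem 4.4). Consequently the depth hierarchy is strict, and the kernels of Lim (2021) miss almost every deep tanh network.

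## 3 Response Theory of Deep SRNNs

### 3.1 Preliminaries and Notation

Let $e_\kappa(x)=e^{\kappa x}-1$, and define
$$
\varphi_K(x)=e_{K_D}\circ\cdots\circ e_{K_1}(x)=\sum_{n\ge1}c_n(K)x^n,\qquad \mathsf k_K(u,u')=\varphi_K(\langle u,u'\rangle).\tag{3}
$$
When all $K_j=1$, the numbers $n!\,c_n$ are the iterated exponential integers of Bell (1938). For $D=2$ they are the Bell numbers $1,2,5,15,\dots$

The RKHS $\mathcal H_K$ of $\mathsf k_K$ consists of the Volterra series with symmetric kernels $R^{(n)}$ such that
$$
F[u]=\sum_{n\ge1}\int_{[0,T]^n}R^{(n)}(s)\,u_{s_1}\cdots u_{s_n}\,ds,\qquad \|F\|_K^2:=\sum_{n\ge1}\frac{\|R^{(n)}\|_{L^2}^2}{c_n(K)}<\infty.\tag{4}
$$
Since $\varphi_K$ is entire, these series converge uniformly on bounded subsets of $H$.

Let $u^*\equiv T^{-1/2}$, and write $F_n$ for the $n$th Taylor coefficient of $z\mapsto F[zu^*]$. Then
$$
|F_n|\le\sqrt{c_n(K)}\,\|F\|_K.\tag{5}
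$$

We write $\log^{(j)}$ for the $j$-fold logarithm, with $\log^{(0)}x=x$, and put
$$
\ell_1(x)=x/e,\qquad \ell_D(x)=\log^{(D-1)}x\quad(D\ge2).
$$
The symbol $\sim$ means that the ratio tends to one. Finally,
$$
\mathcal E(\vartheta)=\exp\Big(\int_0^T\vartheta\cdot dB-\frac12\int_0^T\vartheta\cdot\vartheta\,dt\Big),
$$
where $B$ is the noise of the layer under discussion.

### 3.2 Key Ideas

Changing the input of a layer by $\Delta$ has the same effect as shifting its noise by $\int_0^\cdot\vartheta\,dt$, where $\vartheta=\sigma^\top\Sigma^{-1}C\Delta$. By the Cameron–Martin formula, the resulting change of the output satisfies
$$
y_t-\bar y_t=\operatorname{Cov}\big(f(\bar h_t),\mathcal E(\vartheta)\big),\qquad\text{and}\qquad \operatorname{Cov}\big(\mathcal E(\vartheta),\mathcal E(\vartheta')\big)=e^{\langle\vartheta,\vartheta'\rangle}-1.\tag{6}
$$
Thus every layer is an exponential feature map followed by a linear operator of norm $\sqrt\nu$. Iterating gives the kernel (3). For the converse, we build layers whose operator is nearly an isometry on any prescribed finite set of features.

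The coefficients of (3) satisfy $c_n^{1/n}\sim K_1/\ell_D(n)$. Each layer therefore slows the possible decay of the response kernels by one logarithm. A chain of tanh neurons attains this decay, because no cancellations occur for imaginary inputs. Holomorphic dependence on the weights then extends the conclusion to almost every network.

## 4 Main Results

### 4.1 Assumptions

**Assumption 4.1.** In each layer, $a_j$ and $f_j$ are bounded and Lipschitz, $\Gamma_j$ is positive stable and $\Sigma_j$ is positive definite. The initial state has a density, is independent of the noise and does not depend on the input.

This assumption is in force throughout. We do not need small inputs, analytic coefficients or states confined to a compact set.

### 4.2 Representations for Output Functionals of Deep SRNNs

**Theorem 4.1** (Exact response class).

(a) *The output of any depth-$D$ SRNN with gains $g_j\le K_j$ belongs to $\mathcal H_K$, and*
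$$
\sum_{n\ge1}\frac{\|R^{(n)}\|_{L^2}^2}{c_n(K)}\le V.\tag{7}
$$

(b) *The set $\mathcal S_K$ is norm dense in the unit ball of $\mathcal H_K$. It suffices to use scalar signals between layers, readouts of the form $\sum_i\alpha_i\tanh(w_i\cdot h+\beta_i)$, and layers of either one of the following types:*

- *(i) layers with $a=\tanh$, $W=0$ and $b=0$;*
- *(ii) layers with two neurons and an analytic activation $a:\mathbb R^2\to\mathbb R^2$.*

Norm convergence implies uniform convergence on bounded sets of inputs. As an example of (b), at depth two with unit gains the supremum of $n!\,\|R^{(n)}\|^2/V$ is exactly the $n$th Bell number.

Call a functional a *polynomial of degree at most $N$* if it is one on every line through $0$. This covers Volterra sums of order $N$ with arbitrary kernels. It also covers linear functionals of the response feature truncated at level $N$, for any choice of time basis. Let $N(F,\epsilon)$ be the least degree of a polynomial within $\epsilon$ of $F$ on the unit ball of $H$.

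**Theorem 4.2** (Optimal Volterra order). *For every $K\in(0,\infty)^D$, as $\epsilon\to0$,*
$$
\sup_{F\in\mathcal S_K}N(F,\epsilon)\sim N_\epsilon:=\frac{2\log(1/\epsilon)}{\log^{(D+1)}(1/\epsilon)}.
$$
*Truncating the Volterra series attains this order.*

Now let $1\le d<D$. Let $\kappa_d(F,\epsilon)$ be the infimum of all $\kappa$ for which some depth-$d$ SRNN, with $V\le1$ and all gains at most $\kappa$, is within $\epsilon$ of $F$ on the unit ball.

**Theorem 4.3** (Cost of removing layers). *As $\epsilon\to0$, we have $\sup_{F\in\mathcal S_K}\kappa_d(F,\epsilon)\sim K_1\kappa_\epsilon$, where*
$$
\kappa_\epsilon:=\frac{\ell_d(N_\epsilon)}{\ell_D(N_\epsilon)}\sim
\begin{cases}\dfrac{2\log(1/\epsilon)}{e\,\log^{(D)}(1/\epsilon)\,\log^{(D+1)}(1/\epsilon)},&d=1,\\[3mm]
\dfrac{\log^{(d)}(1/\epsilon)}{\log^{(D)}(1/\epsilon)},&d\ge2.\end{cases}
$$

The networks built for Theorem 4.1(b) may have very large weights. The next theorem shows that the rates do not depend on such constructions. Fix arbitrary widths and consider the *standard tanh network*
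$$
dh^j_t=\big(-h^j_t+J_j\tanh h^j_t+b_j+C_jy^{j-1}_t\big)dt+\sqrt2\,dB^j_t,\qquad y^j_t=\mathbb E\tanh h^j_t.\tag{8}
$$
Here $h^j_0\sim\mathcal N(0,I)$, tanh acts componentwise, and $F$ is the centered first coordinate of $y^D_T$. This is a case of (1) with $V\le1$. Its parameter is $\theta=(J_j,b_j,C_j)_{j\le D}$. The *chain* has one neuron per layer, with $J_j=b_j=0$ and $C_j=1$.

**Theorem 4.4** (Strict depth hierarchy).

(a) *For the chain there is $\beta>0$ such that*
$$
|F_n|\ge\big(\beta/\ell_D(n)\big)^{n/2}\tag{9}
$$
*for all large odd $n$. Moreover $N(F,\epsilon)\sim N_\epsilon$, and $\kappa_d(F,\epsilon)=\Theta(\kappa_\epsilon)$ for each $d<D$.*

(b) *For Lebesgue-almost every $\theta$, there is $\beta>0$ such that (9) holds for infinitely many $n$. Moreover, for each $d<D$,*
$$
\limsup_{\epsilon\to0}\frac{N(F,\epsilon)}{N_\epsilon}=1,\qquad 0<\limsup_{\epsilon\to0}\frac{\kappa_d(F,\epsilon)}{\kappa_\epsilon}<\infty.
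$$

(c) *For the networks in (a) and (b), no SRNN of depth less than $D$ has the same output, even on an interval of constant inputs.*

**Remark 4.1.** The hierarchy is created by noise together with averaging. Without noise, the terms $C_jf_{j-1}(h^{j-1})$ can be absorbed into one activation, so every stack is a single layer. The same is true if layers pass on single-trial readouts instead of means.

**Remark 4.2.** Bounds on gain imply bounds on width. A single layer with $m$ neurons, $\Sigma\succeq I$ and bounded input weights has gain $O(m)$. If $V\le1$, it needs $m=\Omega(\kappa_\epsilon)$ neurons to approximate a chain of depth $D\ge2$, regardless of its recurrent weights and activation.

### 4.3 Fully Trained SRNNs as Kernel Machines

For kernels, $\mathsf k\preceq\mathsf k'$ means that $\mathsf k'-\mathsf k$ is positive semidefinite.

**Corollary 4.1.**

(a) (Minimality) *If the unit ball of the RKHS of a kernel $\mathsf k'$ on $H$ contains $\mathcal S_K$, then $\mathsf k_K\preceq\mathsf k'$.*

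(b) (Representer theorem) *Let $L(F)$ be a continuous function of $F[u_1],\dots,F[u_m]$, and let $P$ be continuous and nondecreasing. The infimum of $L(F)+P(V)$ over all depth-$D$ SRNNs with $g_j\le K_j$ equals the infimum of $L(F)+P(\|F\|_K^2)$ over the expansions $F=\sum_{i\le m}\alpha_i\mathsf k_K(u_i,\cdot)$.*

(c) *For $D\ge2$, the outputs in Theorem 4.4(a,b) belong to the RKHS of neither of the kernels*
$$
\sum_n n!\,\langle S_n(X^u),S_n(X^{u'})\rangle,\qquad \exp\langle Qu,Qu'\rangle .
$$
*Here $X^u$ is a Hilbert-space-valued path of bounded variation, $S_n$ is the $n$th level of its signature, and $X^u$ and $Qu$ are linear in $u$ on a space of inputs containing the constants.*

The kernels in (c) are the two forms used in the representer theorem of Lim (2021, Theorem 4.4).

## 5 Conclusion

At fixed gains, fully trained SRNNs of depth $D$ express exactly the unit ball of a $D$-fold iterated exponential kernel, up to closure. The Bell numbers and their iterates give the sharp bounds on the response kernels. Each additional layer produces outputs that fewer layers cannot reproduce, although the cost of approximating them grows slowly with the accuracy.

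These results concern what the networks can represent, and say nothing about what gradient descent finds. The constructions control the variance of each readout but not its supremum. We do not know whether one neuron per layer suffices in Theorem 4.1(b).

---

# Supplementary Material (SM)

## A Preliminaries

We use the following standard facts.

**(A1)** A function $F$ lies in the RKHS of $\mathsf k$ with $\|F\|^2\le V$ if and only if $F[u]F[u']\preceq V\mathsf k(u,u')$. The unit ball for $\mathsf k$ is contained in that for $\mathsf k'$ if and only if $\mathsf k\preceq\mathsf k'$ (Aronszajn, 1950).

**(A2)** For a bounded operator $A$ and a feature map $\Phi$, we have $\langle A\Phi(u),A\Phi(u')\rangle\preceq\|A\|^2\langle\Phi(u),\Phi(u')\rangle$. By the Schur product theorem, $0\preceq\mathsf k\preceq\mathsf k'$ implies $e^{\mathsf k}-1\preceq e^{\mathsf k'}-1$.

**(A3)** A polynomial of degree at most $M$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^M$ on the unit circle (Bernstein's lemma). Its coefficients therefore obey the same bound.

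**(A4)** Let $E\subset\mathbb R\setminus\{0\}$ be compact with positive length, and let $U$ be an open disc containing $E\cup\{0\}$. There is $\omega\in(0,1)$ such that
$$
\rho(0)\le\omega\sup_E\rho+(1-\omega)\sup_U\rho
$$
for every subharmonic $\rho$ on $\mathbb C$. This is the two-constants theorem on $U\setminus E$, where $\omega>0$ because $E$ is not polar. For (A3) and (A4) see Ransford (1995).

**(A5)** The sums $\sum_i\alpha_i\tanh(w_i\cdot h+\beta_i)$ are dense in $L^2$ of any finite Borel measure on a Euclidean space (Hornik, 1991).

## B Proof of Main Results

### B.1 Auxiliary Lemmas

**Lemma B.1.** *Fix $d\ge1$ and $\delta>0$. For all $n\ge n_0(d,\delta)$, all $\kappa>0$, and all $K\in(0,\infty)^d$ with $K_1\le\kappa$ and $K_2,\dots,K_d\le\ell_d(n)$,*
$$
c_k(K)\le\Big(\frac{(1+\delta)\kappa}{\ell_d(n)}\Big)^k\quad\text{for all }k\ge n,\qquad\text{and}\qquad\varphi_K\Big(\frac{\ell_d(n)}{2\kappa}\Big)\le e^n.
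$$

*Proof.* For $d=1$, use $k!\ge(k/e)^k$ and $\varphi_K(x)\le e^{\kappa x}$.

For $d\ge2$, choose $\eta\in(0,1/2)$ with $e^\eta/(1-\eta)\le1+\delta$. Put $x_0=(1-\eta)\ell_d(n)/\kappa$ and $x_j=e_{K_j}(x_{j-1})$. The inequality $K_jx_{j-1}\le(1-\eta)\log^{(d-j)}n$ holds for $j=1$. Suppose it holds for some $j<d$, and put $\lambda=\log^{(d-j-1)}n$. Then $x_j\le\lambda^{1-\eta}$ and $K_{j+1}\le\log\lambda$. For large $n$ this gives $K_{j+1}x_j\le\eta\lambda$, which implies the inequality for $j+1$.

The last step yields $\varphi_K(x_0)\le e^{\eta n}$. Both claims follow, since $\varphi_K$ is increasing and $c_k\le\varphi_K(x_0)x_0^{-k}$. ∎

Write $[x^k]p$ for the $k$th coefficient of a power series $p$.

**Lemma B.2.** *Let $\mathbb I$ be the positive integers or the positive odd integers, and let $\alpha>0$. Let $p_1,\dots,p_D$ be power series with nonnegative coefficients, no constant term and a positive linear term. Suppose that $\liminf_{k\in\mathbb I}\ell_1(k)^\alpha([x^k]p_j)^{1/k}\ge\beta_j>0$ for each $j$. Then*
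$$
\liminf_{n\in\mathbb I}\ \ell_D(n)^\alpha\big([x^n]\,p_D\circ\cdots\circ p_1\big)^{1/n}\ge\beta_1.
$$

*Proof.* We use induction on $D$, the case $D=1$ being the hypothesis. Write $p_{D-1}\circ\cdots\circ p_1=\sum_mA_mx^m$. Given $n\in\mathbb I$, choose $m\in\mathbb I$ with $m\sim\log n$ if $D=2$, and $m\sim\log n\,\log\log n$ if $D\ge3$.

Write $n=qm+r$ with $0\le r<m$, and put $k=q+r$. Then $k\sim n/m$. Also $k\in\mathbb I$, because $k\equiv n\pmod 2$ when $m$ is odd. The $n$th coefficient of the composition is at least $([x^k]p_D)A_m^qA_1^r$. The $n$th root of this product is at least
$$
\exp\Big(-(\alpha+o(1))\frac{\log n}{m}\Big)\cdot\frac{\beta_1-o(1)}{\ell_{D-1}(m)^\alpha}.
$$
If $D=2$, the first factor tends to $e^{-\alpha}$ and $e\,\ell_1(m)\sim\ell_2(n)$. If $D\ge3$, it tends to $1$ and $\ell_{D-1}(m)\sim\ell_D(n)$. ∎

Apply Lemma B.2 with $p_j=e_{K_j}$, $\alpha=1$ and $\beta_j=K_j$. Together with Lemma B.1, this gives
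$$
c_n(K)^{1/n}\sim K_1/\ell_D(n).\tag{10}
$$
We also record that, for fixed $\lambda>0$ and $\epsilon\to0$,
$$
n\sim\lambda N_\epsilon\quad\Longrightarrow\quad\tfrac n2\log\ell_D(n)\sim\lambda\log(1/\epsilon).\tag{11}
$$

The next lemma converts one large coefficient into both lower bounds.

**Lemma B.3.** *Fix $K\in(0,\infty)^D$, $0<\beta'<\beta$ and $\delta\in(0,1)$. Let $n=n(\epsilon)\sim(1-\delta)N_\epsilon$. For all small $\epsilon$, every $F\in\mathcal S_K$ that satisfies (9) at this $n$ has*
$$
N(F,\epsilon)\ge n,\qquad \kappa_d(F,\epsilon)\ge\beta'\ell_d(n)/\ell_D(n)\quad(d<D).
$$

*Proof.* Put $\ell=\ell_D(n)$ and fix $\beta''\in(\beta',\beta)$. Let $G$ be either a polynomial of degree less than $n$, or the output of a depth-$d$ network with $V\le1$ and all gains at most $\beta'\ell_d(n)/\ell$. These gains are at most $\ell_d(n)$ for large $n$. By Theorem 4.1(a), inequality (5) and Lemma B.1,
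$$
|G_k|\le(\beta''/\ell)^{k/2},\qquad|F_k|\le(2K_1/\ell)^{k/2}\qquad(k\ge n).
$$
In particular, (9) gives $|F_n-G_n|\ge\frac12(\beta/\ell)^{n/2}$ for large $n$.

Suppose that $|F[zu^*]-G[zu^*]|\le\epsilon$ for $z\in[-1,1]$. By (11), $\epsilon\le\ell^{-(1+\delta)n/2}$. Consider the Taylor polynomial of this difference of degree $\lceil(1+\delta)n\rceil$. Summing the two geometric tails shows that it is bounded on $[-1,1]$ by $A^n\ell^{-(1+\delta)n/2}$, where $A$ does not depend on $n$, $F$ or $G$. By (A3), the same bound with a larger $A$ holds for $|F_n-G_n|$. Since $\ell\to\infty$, this contradicts the lower bound above. ∎

### B.2 Proof of Theorem 4.1

*Proof of (a).* Put
$$
\Delta^j[u]=y^j[u]-y^j[0],\qquad\vartheta^j[u]=\sigma_j^\top\Sigma_j^{-1}C_j\Delta^{j-1}[u],\qquad X^j[u]=\mathcal E(\vartheta^j[u])-1.
$$
Let $\mathsf k_0(u,u')=\langle u,u'\rangle$ and $\mathsf k_j(u,u')=\mathbb E\,X^j[u]X^j[u']$.

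By (6), $\Delta^j[u]=A_jX^j[u]$, where $(A_jX)_t=\operatorname{Cov}(f_j(\bar h^j_t),X)$. The adjoint of $A_j$ maps $\chi$ to the centered version of $\int\chi_t\cdot f_j(\bar h^j_t)\,dt$, so $\|A_j\|^2=\nu_j$. Also $\|\sigma_j^\top\Sigma_j^{-1}C_j\|^2=\|C_j^\top\Sigma_j^{-1}C_j\|$. Hence (A2) and (6) give
$$
\langle\vartheta^j[u],\vartheta^j[u']\rangle\preceq K_j\mathsf k_{j-1}(u,u'),\qquad\mathsf k_j\preceq e_{K_j}(\mathsf k_{j-1}).
$$
By induction and (A2), $\mathsf k_D\preceq\mathsf k_K$. Finally, $F[u]=\operatorname{Cov}(f_D(\bar h^D_T),X^D[u])$, so $F[u]F[u']\preceq V\mathsf k_K(u,u')$. Now apply (A1). ∎

*Proof of (b).* The map $u\mapsto\mathsf k_K(u,\cdot)$ is continuous. It therefore suffices to approximate finite sums $F=\sum_i\alpha_i\mathsf k_K(u_i,\cdot)$ with $\|F\|_K<1$, in which all $u_i$ vanish after some time $\tau_1\in(0,T)$. Fix $\tau_1<\cdots<\tau_D<T$ and $\lambda\in(0,1)$.

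*Step 1: ideal readouts.* Give each layer a scalar Wiener process, and put $w_i^0=u_i$. Suppose the signals $w_i^{j-1}$ vanish after $\tau_j$. The variables
$$
X_i^j=\mathcal E\big(\sqrt{K_j}\,w_i^{j-1}\big)-1
$$
are then centered and depend only on the noise up to time $\tau_j$.

For $j<D$, let $(Z_r)$ be an orthonormal basis of their span. Let $(\chi_r)$ be continuous functions, orthonormal in $H$ and supported in $(\tau_j,\tau_{j+1})$. Define
$$
\Phi^j_t=\lambda\sum_r\chi_r(t)Z_r,\qquad w_i^j(t)=\mathbb E[\Phi_t^jX_i^j].
$$
The process $\Phi^j$ is centered, and its fluctuation level $\nu$, defined as in (2), is at most $\lambda^2$. Moreover,
$$
\langle w_i^j,w_l^j\rangle=\lambda^2\,\mathbb E X_i^jX_l^j=\lambda^2e_{K_j}\big(\langle w_i^{j-1},w_l^{j-1}\rangle\big).
$$

For the last layer, put $\Psi=\sum_i\alpha_iX_i^D$ and $\Phi_t^D=\chi(t)\Psi$. Here $\chi$ is continuous, vanishes on $[0,\tau_D]$ and has $\chi(T)=1$. As $\lambda\uparrow1$ we have $\mathbb EX_i^DX_l^D\to\mathsf k_K(u_i,u_l)$. Therefore
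$$
\operatorname{Var}\Psi=\sum_l\alpha_l\,\mathbb E[\Psi X_l^D]\longrightarrow\|F\|_K^2.\tag{12}
$$

*Step 2: actual layers.* Fix $\lambda$. For each $j$, Lemma C.1 gives layers of the chosen type, indexed by $m_j$, with $C^\top\Sigma^{-1}C\le K_j$. Their zero-input readouts converge to $\Phi^j$.

By the Cameron–Martin formula and the Cauchy–Schwarz inequality, their outputs under a fixed input $v$ converge to $\mathbb E[\Phi^j_t\,\mathcal E(\sqrt{K_j}v)]$, both in $H$ and at $t=T$. For $v=0$ this limit is $0$. For $v=w_i^{j-1}$ it is $w_i^j$ if $j<D$, and it equals $\mathbb E[\Psi X_i^D]$ at $t=T$ if $j=D$. The zero-input values of $\nu$ and $V$ converge to those of $\Phi^j$.

For a fixed layer, the law of the state path is continuous in the input in total variation, again by the Cameron–Martin formula. The readout is bounded. Hence the output, and the values of $\nu$ and $V$ computed under a given input, are continuous in that input.

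Stack the layers, and let $G$ be the centered output. Let $m_1\to\infty$, then $m_2\to\infty$, and so on. In this iterated limit, each $\nu_j$ with $1\le j<D$ tends to a value at most $\lambda^2<1$. Also $V\to\operatorname{Var}\Psi$ and $G[u_l]\to\mathbb E[\Psi X_l^D]$.

By (12), there are thus networks with $g_j\le K_j$ for which both $V$ and $\sum_l\alpha_lG[u_l]$ are arbitrarily close to $\|F\|_K^2$. These outputs belong to $\mathcal S_K$. By (a) and the reproducing property,
$$
\|G-F\|_K^2\le V-2\sum_l\alpha_lG[u_l]+\|F\|_K^2,
$$
and the right side is arbitrarily small. ∎

### B.3 Proof of Theorems 4.2 and 4.3

*Upper bounds.* Let $F\in\mathcal S_K$, $\delta>0$ and $N=\lceil(1+\delta)N_\epsilon\rceil$. Let $F^{\le N}$ be the Volterra series of $F$ truncated at order $N$. By (7), Lemma B.1 and (11), for small $\epsilon$,
$$
\sup_{\|u\|\le1}|F[u]-F^{\le N}[u]|\le\Big(\sum_{n>N}c_n(K)\Big)^{1/2}\le\Big(\frac{2K_1}{\ell_D(N)}\Big)^{N/2}\le\frac\epsilon2.
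$$
This gives the upper bound in Theorem 4.2.

Next let $\mathbf 1=(1,\dots,1)\in\mathbb R^d$ and
$$
\kappa=\max_{n\le N}\big(c_n(K)/c_n(\mathbf 1)\big)^{1/n}.
$$
The ratio $\ell_d/\ell_D$ is eventually increasing and unbounded. So (10) gives $\kappa\sim K_1\ell_d(N)/\ell_D(N)$, and in particular $\kappa\ge1$ for small $\epsilon$.

For $K'=(\kappa,1,\dots,1)\in\mathbb R^d$ we have $c_n(K')=\kappa^nc_n(\mathbf 1)\ge c_n(K)$ whenever $n\le N$. Hence $\|F^{\le N}\|_{K'}\le1$. By Theorem 4.1(b), some element of $\mathcal S_{K'}$ is within $\epsilon/2$ of $F^{\le N}$ on the unit ball. Thus $\kappa_d(F,\epsilon)\le\kappa$. Now let $\delta\to0$.

*Lower bounds.* Fix $\beta'<\beta<K_1$ and take $n\sim(1-\delta)N_\epsilon$. The functional $\sqrt{c_n(K)}\,\langle u^*,u\rangle^n$ has norm one in $\mathcal H_K$. By Theorem 4.1(b) and (5), some $F\in\mathcal S_K$ has $|F_n|\ge\frac12\sqrt{c_n(K)}$. By (10), this $F$ satisfies (9) when $\epsilon$ is small. Apply Lemma B.3, and then let $\delta\to0$ and $\beta'\to K_1$. ∎

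### B.4 Proof of Theorem 4.4

*Proof of (a).* In the chain, $h^j_t$ is Gaussian with variance one. Hence
$$
y^j_t=\psi\Big(\int_0^te^{-(t-s)}y^{j-1}_s\,ds\Big),\qquad\psi(x)=\mathbb E\tanh(x+Z),\quad Z\sim\mathcal N(0,1).
$$
The classical identity $\tanh x=\int_0^\infty\sin(\xi x)/\sinh(\pi\xi/2)\,d\xi$ shows that $\psi$ is entire, with
$$
\tilde\psi(x):=\frac{\psi(ix)}{i}=\sum_{k\text{ odd}}\frac{x^k}{k!}\int_0^\infty\frac{\xi^ke^{-\xi^2/2}}{\sinh(\pi\xi/2)}\,d\xi.
$$
Restrict the integral to $[\sqrt k,\sqrt k+1]$ and use $k!\le k^k$. This gives $[x^k]\tilde\psi\ge e^{-6k}k^{-k/2}$ for all odd $k$.

Put $Y^j_t(z)=y^j_t[izu^*]/i$. Then $Y^0_t=z/\sqrt T$, and the $Y^j$ obey the same recursion with $\tilde\psi$ in place of $\psi$. All their Taylor coefficients are therefore nonnegative.

Let $\tau=T/D$ and $p(x)=\tilde\psi((1-e^{-\tau})x)$. Keep only $s\in[t-\tau,t]$ in the recursion. By induction, for $t\ge j\tau$, the series $Y^j_t$ dominates $p^{\circ j}(z/\sqrt T)$ coefficient by coefficient. Since $|F_n|=[z^n]Y_T^D$, Lemma B.2 with $\alpha=1/2$ gives (9) for large odd $n$.

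Lemma B.3, applied with odd $n$, gives the lower bounds on $N(F,\epsilon)$ and $\kappa_d(F,\epsilon)$. The upper bounds follow from Theorems 4.2 and 4.3. ∎

*Proof of (b).* Let $X^j$ solve $dX^j=-X^jdt+\sqrt2\,dB^j$ with $X^j_0\sim\mathcal N(0,I)$. By Girsanov's theorem, the input $zu^*$ gives
$$
y^j_t=\mathbb E\big[\tanh(X^j_t)\,\mathcal E(\zeta^j)\big],\qquad\zeta^j_s=\frac{J_j\tanh X^j_s+b_j+C_jy^{j-1}_s}{\sqrt2}.
$$
We use these formulas to define $y^j$ for complex $\theta$ and $z$, keeping the dot product bilinear.

The map $\zeta\mapsto\mathcal E(\zeta)$ is holomorphic from bounded progressively measurable processes to $L^1(\mathbb P)$. Indeed, $\int\zeta\cdot dB$ has Gaussian tails, so the exponential series converges in $L^1$ uniformly on bounded sets. By induction, $(\theta,z)\mapsto y^j\in L^\infty$ is entire. Each $F_n(\theta)$ is therefore entire in $\theta$.

We now bound these functions. We have
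$$
|\mathcal E(\zeta)|=\mathcal E(\operatorname{Re}\zeta)\exp\Big(\frac12\int_0^T|\operatorname{Im}\zeta|^2dt\Big),\qquad\mathbb E\,\mathcal E(\operatorname{Re}\zeta)=1.
$$
So, for $\theta$ in a bounded complex set, there is $A\ge1$ such that $q_j=\sup_t|y^j_t|^2$ satisfies $q_j\le e^{A(1+q_{j-1})}$. Since $e^{A(1+x)}\le e_{3A}(x)$ for $x\ge1$,
$$
q_D\le\varphi_{(3A,\dots,3A)}(|z|^2/T)\qquad\text{whenever }|z|^2\ge T.
$$
Apply Cauchy's estimate on the circle $|z|^2=T\ell_D(n)/(6A)$, using the second bound in Lemma B.1. For large $n$, uniformly on the bounded set,
$$
|F_n(\theta)|\le\Big(\frac{6eA}{T\ell_D(n)}\Big)^{n/2}.
$$

For large odd $n$, define
$$
\rho_n(\theta)=\tfrac1n\log|F_n(\theta)|+\tfrac12\log\ell_D(n).
$$
These functions are subharmonic on every complex line on which $F_n\not\equiv0$. They are bounded above on bounded sets, uniformly in $n$. Let $\theta_0$ be the parameter whose only nonzero entries are $(C_j)_{11}=1$. Its output is that of the chain, so $\rho_n(\theta_0)$ is bounded below by (a).

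Let $\mathcal Z$ be the Borel set of real $\theta$ at which $\rho_n(\theta)\to-\infty$. Suppose that $\mathcal Z$ meets a real line $s\mapsto\theta_0+sv$ in a set of positive length. By Egorov's theorem, the convergence is uniform for $s$ in a compact set $E\subset\mathbb R\setminus\{0\}$ of positive length. Then (A4) forces $\rho_n(\theta_0)\to-\infty$, a contradiction. Polar coordinates around $\theta_0$ now show that $\mathcal Z$ has measure zero.

For $\theta\notin\mathcal Z$, inequality (9) holds for some $\beta>0$ and infinitely many $n$. For each such large $n$, choose $\epsilon$ with $(1-\delta)N_\epsilon=n$ and apply Lemma B.3. Since $\delta$ is arbitrary, this gives the lower bounds on the two upper limits. Theorems 4.2 and 4.3 give the upper bounds. ∎

*Proof of (c).* Let $G$ be the output of an SRNN of depth $d<D$. Its gains and variance are finite. By (5), (7) and (10),
$$
|G_n|^{1/n}=O\big(\ell_d(n)^{-1/2}\big)=o\big(\ell_D(n)^{-1/2}\big).
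$$
Both $F[zu^*]$ and $G[zu^*]$ are entire in $z$. Agreement on an interval would give $F_n=G_n$ for all $n$, which contradicts (9). ∎

### B.5 Proof of Corollary 4.1

(a) By (A1), the unit ball for $\mathsf k'$ is closed under pointwise limits. By Theorem 4.1(b), it contains the unit ball of $\mathcal H_K$. Apply (A1) again.

(b) Project a network output orthogonally onto the span of the $\mathsf k_K(u_i,\cdot)$. This preserves $L$, and the projection has squared norm at most $V$ by (7). Conversely, rescale the last readout in Theorem 4.1(b). Every expansion $F$ is then a norm limit of outputs with $V\le\|F\|_K^2$.

(c) A path of length $\Lambda$ has $\|S_n\|\le\Lambda^n/n!$. On the line $zu^*$, both kernels therefore have a feature map $(z^n\Phi_n)_{n\ge0}$ with $\|\Phi_n\|\le\Lambda^n/\sqrt{n!}$, for some $\Lambda$. Every $G$ in either RKHS thus has $|G_n|^{1/n}=O(n^{-1/2})$. For $D\ge2$ this is incompatible with (9) holding infinitely often. ∎

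## C An Approximation Result for Single Layers

The first construction below is a bank of linear filters, in the spirit of Boyd and Chua (1985). The second stores a string of digits in one neuron, an idea familiar from Siegelmann and Sontag (1995).

Let $B$ be a scalar Wiener process with filtration $(\mathcal F_t)$. Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$.

**Lemma C.1.** *Let $\kappa>0$ and $0<\tau<T$. Let $\Phi_t=\sum_r\chi_r(t)Z_r$ be a finite sum, where $Z_r\in L^2(\mathcal F_\tau)$ and each $\chi_r$ is continuous and vanishes on $[0,\tau]$. For either type (i) or (ii), there is a sequence of layers with scalar input and a readout as in (A5) such that:*

- *$C^\top\Sigma^{-1}C\le\kappa$;*
- *an input $v$ acts by replacing $B$ with $B+\sqrt\kappa\int_0^\cdot v\,dt$;*
- *under zero input, $f(h_t)\to\Phi_t$ in $L^2(\mu\otimes\mathbb P)$.*

*Proof. Reduction.* It suffices to find processes
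$$
dx_t=\big(-\Gamma x_t+\alpha(t,x_t)\big)dt+\mathbf e\,dB_t,\qquad x_0=0,
$$
with $\alpha$ bounded and Lipschitz, such that $\Phi_t$ is arbitrarily close in $L^2(\mu\otimes\mathbb P)$ to a Borel function of $(t,x_t)$. We need $\alpha=0$ for type (i), and scalar $x$ for type (ii).

To see this, first take that function to be bounded and continuous, by density. Add a clock neuron $dc=-c\,dt$ with $c_0=1$. In the drift and the readout, replace $t$ by a bounded Lipschitz function of $c$ that equals $-\log c$ on $[e^{-T},1]$. Convolve the activation with a Gaussian of width $\eta$, which makes it analytic. Add independent Gaussian noise of size $\eta$ to every coordinate of the dynamics and of the initial state.

By Gronwall's inequality and bounded convergence, the readout changes by $o(1)$ in $L^2(\mu\otimes\mathbb P)$ as $\eta\to0$. For fixed $\eta$, apply (A5) to the law of $h_t$ under $\mu\otimes\mathbb P$ to replace the readout by a tanh sum.

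Finally, extend $\mathbf e$ by a zero in the clock coordinate and put $C=\sqrt\kappa\,\mathbf e$. The input then acts as stated. Since $\Sigma=\mathbf e\mathbf e^\top+\eta^2I$,
$$
C^\top\Sigma^{-1}C=\frac{\kappa|\mathbf e|^2}{|\mathbf e|^2+\eta^2}\le\kappa.
$$

*Type (i).* Take $x^k_t=\int_0^te^{-k(t-s)}dB_s$ for $k=1,\dots,m$. The functions $e^{ks}$, $k\ge1$, span a dense subspace of $L^2[0,t]$. By martingale convergence, $\mathbb E[Z_r\mid x_t]\to Z_r$ in $L^2$ as $m\to\infty$, for every $t\ge\tau$. Dominated convergence in $t$ completes this case.

*Type (ii).* Let $t_i=i\tau/I$ and $\xi_i=\int_{t_{i-1}}^{t_i}e^{-(t_i-s)}dB_s$ for $1\le i\le I$. The variables $e^{t_i}\xi_i$ are the increments of $\int_0^te^s\,dB_s$, and this process generates $(\mathcal F_t)$. Refine the grid dyadically and then quantize. We may thus assume that every $Z_r$ is a function of $q(\xi_1),\dots,q(\xi_I)$, for a nondecreasing map $q:\mathbb R\to\{0,\dots,M-1\}$.

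Put $m_0=0$ and $m_i=Mm_{i-1}+q(\xi_i)$. Each $Z_r$ is then a bounded function of the integer $m_I$. It remains to recover $m_I$ from $x_t$, with high probability, for $t>\tau$.

For large $\Lambda$, put $\Lambda'=\Lambda e^{-\tau/I}$ and define the nondecreasing step function
$$
\Theta(\Lambda'm+\xi)=\Lambda\big(Mm+q(\xi)\big),\qquad m\in\mathbb Z,\quad-\Lambda'/2\le\xi<\Lambda'/2.
$$
Let $\hat x$ start at $0$, follow $d\hat x=-\hat x\,dt+dB$ away from $t_1,\dots,t_I$, and jump to $\Theta(\hat x_{t_i-})$ at each of these times. Consider the event
$$
\Omega_\Lambda=\Big\{\Big|\int_s^te^{-(t-r)}dB_r\Big|<\tfrac12\Lambda e^{-T}\ \text{ for all }0\le s\le t\le T\Big\}.
$$
Its probability tends to one as $\Lambda\to\infty$. On $\Omega_\Lambda$, induction gives $\hat x_{t_i}=\Lambda m_i$. Hence
$$
\big|e^{t-\tau}\hat x_t/\Lambda-m_I\big|<\tfrac12\qquad(\tau<t\le T).\tag{13}
$$

We now replace the jumps by a drift. Choose increasing smooth diffeomorphisms $\Theta_k$, each equal to the identity outside a compact set, that converge to $\Theta$ locally uniformly away from its jumps. Interpolate linearly between the identity and $\Theta_k$, with a smooth time change that is constant near $0$ and $1$. This exhibits $\Theta_k$ as the time-one flow of a smooth vector field $\gamma_k(s,x)$ with compact support in $(0,1)\times\mathbb R$. Take $\Gamma=\mathbf e=1$ and
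$$
\alpha(t,x)=\frac1\delta\sum_{i=1}^I\gamma_k\Big(\frac{t-t_i}{\delta},x\Big).
$$

Rescale each window $[t_i,t_i+\delta]$ to unit length. On it, the contributions of the leak and of $B$ tend to zero pathwise as $\delta\to0$. By Gronwall's inequality, $x_t$ converges away from the grid to the process with jump map $\Theta_k$.

Each $\hat x_{t_i-}$ has a density, so it is almost surely not a jump point of $\Theta$. Letting $k\to\infty$ therefore gives convergence to $\hat x_t$. By (13), on $\Omega_\Lambda$ and for each $t>\tau$, the integer nearest to $e^{t-\tau}x_t/\Lambda$ equals $m_I$ in this iterated limit. Bounded convergence, followed by $\Lambda\to\infty$, completes the proof. ∎
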